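# The Price of Feedback in Adversarial Disturbance Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online generation of worst-case disturbances when the controller under test reacts to them. Known regret guarantees for this nonconvex problem rely on randomization, and a feedback controller sees the random choices through the state. We ask what regret is achievable if the controller needs $\tau$ steps to react. For the online trust region problem with memory, the minimax regret is $\Theta(\sqrt T+T/\tau)$. If the top eigenvalue of the cumulative reward is always multiple, the optimal long-run regret per step falls to $\Theta(1/\tau^2)$. Both rates occur in control, where the lower bounds are enforced by affine time-invariant controllers. For steady comparators and plants without resonance, we classify the optimal regret per step as $0$, $\Theta(1/\tau)$ or $\Theta(1/\tau^2)$. For isotropic plants with nonnegative impulse response, we find the exact leading constants.

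## 1 Introduction

A disturbance generator tests a controller by choosing $w_t$ in $x_{t+1}=Ax_t+Bu_t+Cw_t$ so as to make a quadratic cost large. Ghai, Snyder, Majumdar and Hazan (2020) reduce this task to an *online trust region problem with memory*. They propose a perturbed-leader algorithm, MOTR, with a regret bound of $\tilde O(\sqrt T)$.

Their analysis couples consecutive decisions through a common random perturbation. This requires the controls to be independent of that perturbation, which fails under feedback. The generator can draw new randomness, but doing so changes the disturbance, and a plant with inertia responds weakly to a changing disturbance. This leads to our question:

> How much regret is unavoidable against a controller that reacts after $\tau$ steps?

The answer depends on the shape of the set of worst disturbances. In the quadrotor experiments of Ghai et al., the most damaging winds are updrafts and downdrafts. To be unpredictable between two such winds, a generator must jump from one to the other every $\tau$ steps, at a cost of order $1/\tau$ per step. If all horizontal directions were equally damaging instead, it could turn at speed $1/\tau$ and pay only $1/\tau^2$.

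**Statement of Contributions.** We call the optimal long-run regret per step the *price of feedback*.

1. For the online trust region problem with memory $h$, the price is $\Theta(h/\tau)$ in general and $\Theta(h^2/\tau^2)$ when the top eigenvalue is multiple. The constants do not depend on the dimension (Theorem 1).
2. For the comparator class of Ghai et al., we give an efficient generator with regret $O(\sqrt T+T/\tau)$ against arbitrary feedback controllers. We show that the term $T/\tau$ is necessary, so their guarantee cannot extend to ordinary state feedback under any algorithm with the same disturbance budget. A rotational symmetry of the plant lowers the price to $O(1/\tau^2)$, which is again tight (Theorem 2).
3. For steady comparators, we determine the order of the price for every plant without resonance (Theorem 3). In the isotropic case with nonnegative impulse response, we determine its leading constant (Theorem 4).

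### 1.1 Related Work

**Online control and disturbance generation.** Convex problems with memory admit deterministic algorithms (Anava et al., 2015; Agarwal et al., 2019), whose bounds hold for every realized sequence. The difficulty studied here arises only in nonconvex problems, such as those of Ghai et al. (2020) and Snyder et al. (2023). Neither paper analyzes controls that depend on the learner's randomness.

**Adaptive adversaries.** Without memory, fresh noise in each round handles adaptive adversaries (Suggala and Netrapalli, 2020). With switching costs on a finite action set, they force linear regret (Altschuler and Talwar, 2018). This is the closest earlier result, and it is essentially the case $d=\tau=1$ of our Theorem 1(c). Devroye et al. (2013) use correlated perturbations to reduce switching against oblivious adversaries. We know of no earlier regret bound that separates $1/\tau$ from $1/\tau^2$.

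**Trust regions and other tools.** Martínez (1994) showed that a multiple extreme eigenvalue rules out nonglobal local optima of a trust region problem. Lemma 7 can be viewed as a quantitative relative of that fact. The gap in Lemma 9 is familiar from chained Bell inequalities (Braunstein and Caves, 1990). The sine window and the constant $\pi^2$ go back to Fejér (1916). The signal in Appendix D is a biased version of minimum-shift keying (Pasupathy, 1979). Delayed controllers facing energy-bounded disturbances are studied in $H_\infty$ theory (Meinsma and Zwart, 2000). Our dichotomy comes from bounding the amplitude instead.

## 2 Setting and Background

### 2.1 Notation

Norms are Euclidean or spectral unless marked otherwise, and $\mathbb B$ is the unit ball. The letters $K$ and $c$ denote positive constants that may change from line to line. For $0<x\le1$, put
$$\Lambda_1(x)=x,\qquad \Lambda_2(x)=x^2\log(e/x),\qquad \Lambda_m(x)=x^2\quad(m\ge3).$$

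### 2.2 Setting

The plant is $x_{t+1}=Ax_t+Bu_t+Cw_t$ with $x_1=0$, and the cost is $\|x_t\|_{Q_t}^2$. Signals vanish at times $t\le0$. The generator chooses $w_t$ knowing the earlier controls and costs.

A controller has **latency** $\tau\ge1$ if $u_t$ is a function of $w_1,\dots,w_{t-\tau}$ and a private random seed. The matrices $Q_t\succeq0$ may be chosen in the same way. State feedback has latency $1$, and a sensing delay of $\tau-1$ steps gives latency $\tau$.

### 2.3 Comparator classes

A comparator plays $w_t=M\phi_t$ for a fixed $M$ with $\|M\|_F\le D$. We consider two classes.

- **Control-disturbance generators (CDGs)** have $\phi_t=(u_{t-1},\dots,u_{t-H})$. This is the class of Ghai et al.
- **Steady disturbances** have $\phi_t=1$ and $D=1$. They correspond to the bias term of a CDG.

The generator has the same budget, $\|w_t\|\le D\|\phi_t\|$. Equivalently, it plays $w_t=M_t\phi_t$ with $\|M_t\|_F\le D$. As in Ghai et al., the comparator is evaluated on the realized controls:
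$$\mathrm{Regret}_T=\max_M\sum_{t=1}^T\|x_t^M\|_{Q_t}^2-\sum_{t=1}^T\|x_t\|_{Q_t}^2 .$$
Control costs cancel, so we omit them. The **price of feedback** is
$$\rho(\tau)=\limsup_{T\to\infty}\frac1T\inf_{\text{generators}}\ \sup_{\text{latency }\tau}\mathbb E\,\mathrm{Regret}_T .$$

### 2.4 Assumptions

**Assumption 1 (Stability and boundedness).** We have $\|A^k\|\le\kappa(1-\gamma)^k$, $\|u_t\|\le C_u$, and $\|B\|,\|C\|,\|Q_t\|\le\beta$.

This is assumed throughout. Write $\mathcal L=d_x+d_u+d_w+H+D+C_u+\beta+\kappa+\gamma^{-1}$.

A *symmetry* is an orthogonal matrix $U$ for which some $V$ satisfies $VA=AV$, $VC=CU$ and $V^\top Q_tV=Q_t$ for all permitted $Q_t$. Nothing is required of $B$ or of the controller. The **symmetry index** is the least dimension of a nonzero subspace of $\mathbb R^{d_w}$ invariant under all symmetries.

For a fixed cost $Q$, define
$$G(z)=Q^{1/2}(zI-A)^{-1}C,\qquad F(z)=Q^{1/2}(zI-A)^{-1}B,$$
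$$P=G(1)^\top G(1),\qquad \Psi=G(1)^\top F(1).$$
Let $\lambda$ be the top eigenvalue of $P$, let $E$ be its eigenspace, and let $\Pi$ project orthogonally onto $E$. Thus $E$ contains the most damaging steady directions. The controller has **authority** if $\Psi^\top e\ne0$ for every nonzero $e\in E$.

**Assumption 2 (No resonance).** The cost is fixed, and for some $c_0>0$ and all $\omega$,
$$\|G(e^{i\omega})\|^2\le\lambda-c_0|1-e^{i\omega}|^2 .$$

This assumption is used only where stated.

## 3 Online Trust Region With Memory and Latency

### 3.1 Trust region problem

Let $Z(S,p)$ be a maximizer of $q(z)=\frac12z^\top Sz+p^\top z$ over $\mathbb B\subset\mathbb R^d$. A point $z\in\mathbb B$ is a maximizer if and only if some $\mu\ge0$ satisfies
$$(\mu I-S)z=p,\qquad \mu I\succeq S,\qquad \mu(1-\|z\|^2)=0 \tag{1}$$
(Moré and Sorensen, 1983). The problem can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$; see Ghai et al. (2020, Section 3.1).

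### 3.2 The online problem

In round $t$, the learner plays $z_t\in\mathbb B$. It then sees the coefficients of its reward,
$$f_t=\tfrac12\sum_{i,j\ge0}z_{t-i}^\top P_t^{ij}z_{t-j}+\sum_{i\ge0}(p_t^i)^\top z_{t-i}.$$
Let $g_t(z)$ be the same expression with every argument equal to $z$. Write $g_1+\dots+g_t=\frac12z^\top S_tz+s_t^\top z$, with $S_t$ symmetric. The regret is $\max_z\sum_tg_t(z)-\sum_tf_t$.

The adversary has

- **latency** $\tau$ if the coefficients of $f_t$ depend only on $z_1,\dots,z_{t-\tau}$ and a private seed;
- **multiplicity** $m$ if the top eigenvalue of every $S_t$ has multiplicity at least $m$;
- **memory** $h$ if, for every $t$,
$$\sum_{i,j}\Big(1+\frac{\max(i,j)}h\Big)^2\|P_t^{ij}\|+\sum_i\Big(1+\frac ih\Big)^2\|p_t^i\|\le1. \tag{2}$$

Multiplicity $1$ is no restriction. After scaling, (2) covers both finite and geometrically decaying memory.

**Theorem 1.** *Let $1\le h\le\min(\tau,T)$ and $1\le m\le d$. The following bounds on expected regret hold with absolute constants.*

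*(a) Algorithm 1, which does not need to know $m$, has regret at most*
$$K\big(d^{1/4}\sqrt{hT}+T\Lambda_m(h/\tau)\big).$$

*(b) For $m=2$, a variant has regret at most $K\big(d^{1/4}h^{1/3}T^{2/3}+Th^2/\tau^2\big)$.*

*(c) Every learner can be forced to have regret at least*
$$c\big(\sqrt{hT}+T(h/\tau)^{\min(m,2)}\big).$$

For fixed $d$, part (a) is optimal at all horizons and latencies when $m\ne2$. Part (b) shows that the logarithm at $m=2$ does not affect the price.

## 4 Algorithm and Main Theorems

The algorithm follows a perturbed leader. Its noise moves smoothly and is renewed before the controller can use it.

> **Algorithm 1.** Set $n=\lceil\tau/2\rceil$ and $\nu=d^{-1/4}\sqrt{hT}$. Let $\xi_s$, $s\in\mathbb Z$, be independent $N(0,I_d)$ vectors. In round $t$:
>
> 1. Form $\sigma_t=\sqrt{\frac2{n+1}}\sum_{j=1}^n\sin\big(\frac{\pi j}{n+1}\big)\,\xi_{t-j+1}$.
> 2. Play $z_t=Z(S_{t-1},\,s_{t-1}+\nu\sigma_t)$.
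> 3. Observe $f_t$ and update $(S_t,s_t)$.
>
> As a generator, use $h=1$ and the rewards of Appendix C. Reshape $Dz_t$ into $M_t$ and play $w_t=M_t\phi_t$.

Put $\tau^*=\tau$ if $\dim E=1$, and $\tau^*=\tau^2$ otherwise.

**Theorem 2 (CDG comparators).**

*(a) For a plant of symmetry index $m$, Algorithm 1 has expected regret at most*
$$\mathrm{poly}(\mathcal L)\big(\sqrt T+T\Lambda_m(1/\tau)\big)$$
*against every controller of latency $\tau$. If $m\ge2$, then $\rho(\tau)\le\mathrm{poly}(\mathcal L)/\tau^2$.*

*(b) Suppose Assumption 2 holds, the controller has authority, and $\ker B\neq\{0\}$. Then there is an affine time-invariant controller of latency $\tau$ against which every generator has*
$$\mathrm{Regret}_T\ge cT/\tau^*-KH^2$$
*on every sample path. The constants do not depend on $T$, $\tau$ or $H$.*

The condition on $\ker B$ provides a trim input, such as two thrusters that cancel. Under the hypotheses of (b), with $H$ fixed, regret $O(\sqrt T)$ is achievable

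- if and only if $\tau=\Omega(\sqrt T)$, when $\dim E=1$;
- if and only if $\tau=\Omega(T^{1/4})$, when $m\ge3$.

For $\tau=1$ and the history length $H=\Theta(\log T)$ of Ghai et al., the regret is linear.

**Theorem 3 (Steady comparators).** *Under Assumption 2,*
$$\rho(\tau)=\begin{cases}0&\text{if the controller lacks authority},\\ \Theta(1/\tau)&\text{if it has authority and }\dim E=1,\\ \Theta(1/\tau^2)&\text{if it has authority and }\dim E\ge2.\end{cases}$$

**Theorem 4 (Exact constants).** *In Theorem 3, suppose also that $B=C$, $C_u\ge1$, and*
$$G(e^{i\omega})^*G(e^{i\omega})=\sum_{k\in\mathbb Z}r_ke^{ik\omega}I\quad\text{with all }r_k\ge0 .$$
*Let $m_j=\sum_k|k|^jr_k$. As $\tau\to\infty$,*
$$\rho(\tau)\sim\frac{m_1}{\tau}\quad(d_w=1),\qquad\qquad \rho(\tau)\sim\frac{\pi^2m_2}{2\tau^2}\quad(d_w\ge2).$$

The condition on $G$ holds for identical decoupled channels with a nonnegative impulse response. In that case, $r_k$ is the autocorrelation of the impulse response.

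## 5 Example: First-Order Plants

Consider $x_{t+1}=ax_t+(1-a)(u_t+w_t)$ with $0<a<1$, $Q=I$ and $C_u=1$. Its squared gain is $(1-a)^2/\big((1-a)^2+a|1-e^{i\omega}|^2\big)$, so Assumption 2 holds. Here $r_k=\frac{1-a}{1+a}a^{|k|}$, and Theorem 4 gives the following prices.

| Disturbance channels | Asymptotic price | Signal attaining it |
|---|---|---|
| one | $\dfrac{2a}{(1-a^2)\,\tau}$ | random signs held for about $\tau$ steps |
| two or more | $\dfrac{\pi^2a}{(1-a)^2\,\tau^2}$ | biased minimum-shift keying |

A second channel changes the exponent. Further channels do not change even the leading constant.

## 6 Conclusions

Feedback imposes a regret per step that further learning cannot remove. Its order depends on whether the generator can move continuously among the worst disturbances.

Three questions remain open. We do not know whether $O(\sqrt T+T/\tau^2)$ holds at all horizons when $m=2$. We have not classified resonant plants, where oscillating disturbances may beat steady ones. For CDGs, our bounds leave a gap when $\dim E\ge2$ but the symmetry index is $1$.

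## Appendix A. Sensitivity of the Trust Region Solution

Constants in Appendices A and B are absolute. Work in an eigenbasis of $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Define
$$\ell_j(p)=\|(p_1,\dots,p_j)\|,\qquad \chi_k(p)=\min_{j\ge k}\ell_j(p)/\sqrt j .$$
The function $\chi_k$ is $1$-Lipschitz. For $p\sim N(s,I)$, the maximal density times the volume of a ball gives $\Pr(\ell_j\le r\sqrt j)\le(\sqrt e\,r)^j$. A union bound yields
$$\Pr(\chi_k\le r)\le Kr^k\qquad(k\le3). \tag{3}$$

Let $z=Z(S,p)$. Expanding the Lagrangian $q-\frac\mu2\|\cdot\|^2$ around $z$ and using (1) gives
$$q(z)-q(z')\ge\tfrac12(z-z')^\top(\mu I-S)(z-z')\qquad(z'\in\mathbb B). \tag{4}$$
For $i\le j$, we have $|p_i|=(\mu-\lambda_i)|z_i|\le(\mu-\lambda_j)|z_i|$. Hence
$$\mu-\lambda_j\ge\ell_j(p). \tag{5}$$

**Lemma 5.** *Suppose $\lambda_1=\lambda_m$. On $\{\ell_m>0\}$, the map $p\mapsto Z(S,p)$ is single-valued and locally Lipschitz. Put $R=(\mu I-S)^{-1}=\mathrm{diag}(R_j)$. Almost everywhere, the Jacobian $J$ is symmetric and*
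$$\tfrac12JR^{-1}J\preceq J,\qquad 0\preceq J\preceq2R,\qquad \sum_j\min(R_j,R_k)^2\le\chi_k^{-2}\quad(k\ge m).$$
*In particular, $\|J\|_F\le2/\chi_m$.*

*Proof.* If $z'=Z(S,p')$, its optimality gives $q(z)-q(z')\le(p-p')^\top(z-z')$. With (4) and (5), this yields $\|z-z'\|\le2\|p-p'\|/\ell_m(p)$.

The map $Z$ is the gradient of the optimal value in $p$, so $J$ is symmetric almost everywhere. Letting $p'\to p$ in the same inequalities gives $\frac12JR^{-1}J\preceq J$. Thus $X=R^{-1/2}JR^{-1/2}$ satisfies $X^2\preceq2X$, which proves $0\preceq J\preceq2R$.

Put $b_j=\min(R_j,R_k)^2$ and $b_{d+1}=0$. Summation by parts gives
$$1\ge\|z\|^2\ge\sum_jb_jp_j^2=\sum_{j\ge k}(b_j-b_{j+1})\ell_j^2\ge\chi_k^2\sum_jb_j .$$
For the last claim, take $k=m$ and use monotonicity of eigenvalues. ∎

The next proof adapts the monotonicity argument of Suggala and Netrapalli. Here it is needed in only one coordinate.

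**Lemma 6 (Stability).** *Let $p\sim N(s,\nu^2I)$, and let $g$ be a quadratic that is $1$-Lipschitz on $\mathbb B$. If $z$ maximizes $q$ and $z'$ maximizes $q+g$, then $\mathbb E\|z-z'\|\le K/\nu$.*

*Proof.* Write $\Delta=z'-z=(\Delta_1,\Delta_\perp)$. Optimality of $z'$ gives $q(z)-q(z')\le\|\Delta\|$. By (4) and (5),
$$\|\Delta_\perp\|\le\sqrt{2\|\Delta\|/\ell_2}\le\tfrac12\|\Delta\|+1/\ell_2 .$$
Hence $\|\Delta\|\le2|\Delta_1|+2/\ell_2$. When $d=1$, set $\ell_2=\infty$.

Let $z^\pm=Z(S,p\pm4e_1)$. Optimality gives $z_1^-\le z_1\le z_1^+$ and
$$4(z_1^+-z_1')\ge q(z')-q(z^+)\ge q(z')-q(z)\ge-\|\Delta\| .$$
Likewise, $4(z_1'-z_1^-)\ge-\|\Delta\|$. Therefore $|\Delta_1|\le z_1^+-z_1^-+\|\Delta\|/4$, and
$$\|\Delta\|\le4(z_1^+-z_1^-)+4/\ell_2 .$$
The laws of $p\pm4e_1$ are within $K/\nu$ in total variation. Also $\mathbb E[1/\ell_2]\le K/\nu$ by (3) and scaling. ∎

**Lemma 7 (Noise sensitivity).** *Suppose $\lambda_1=\lambda_m$. Let $\sigma,\sigma'$ be jointly Gaussian standard vectors with cross-covariance $(\cos\theta)I$, where $0<\theta\le1$. Then*
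$$\mathbb E\|Z(S,s+\nu\sigma)-Z(S,s+\nu\sigma')\|^2\le K\Lambda_m(\theta).$$

*Proof.* We may take $m\le3$ and, by scaling, $\nu=1$. We use the Gaussian rotation of Maurey and Pisier,
$$p(x)=s+\sigma\cos x+\xi\sin x\qquad(0\le x\le\theta),$$
where $\xi$ is an independent standard Gaussian vector. For each $x$, the velocity $\dot p(x)$ is standard Gaussian and independent of $p(x)$. Since $p(x)$ has a density, the chain rules below hold almost surely for almost every $x$.

Let $\mathcal B$ be the event that $\chi_m\le\theta$ somewhere on the path. On $\mathcal B$, either $\chi_m(p(0))\le2\theta$, or $\min(\chi_m,2\theta)$ has total variation at least $\theta$ along the path. The expected total variation is at most $\theta\Pr(\chi_m\le2\theta)$. Markov's inequality and (3) give $\Pr(\mathcal B)\le K\theta^m$.

Outside $\mathcal B$, the map $Z$ is Lipschitz along the path. By Cauchy–Schwarz and Lemma 5, this event contributes at most
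$$\theta\int_0^\theta\mathbb E\big[\|J\dot p\|^2\mathbf 1_{\chi_m>\theta}\big]dx\le4\theta^2\,\mathbb E\big[\chi_m^{-2}\mathbf 1_{\chi_m>\theta}\big]\le K\theta^2\Big(1+\int_\theta^1r^{m-3}dr\Big).$$
Adding $4\Pr(\mathcal B)$ proves the claim. ∎

For $m=2$, the logarithm comes from paths passing close to $p_1=p_2=0$, where the polar angle moves quickly. A different sampler avoids it.

**Lemma 8.** *Suppose $\lambda_1=\lambda_2$. There is a map $W:\mathbb R^{d+1}\to\mathbb B$ that sends a standard Gaussian vector to the law of $Z(S,s+\nu\sigma)$ and satisfies the bound of Lemma 7 with right side $K\theta^2$.*

*Proof.* Take $\nu=1$, and rotate the first two coordinates so that $(s_1,s_2)=(b,0)$ with $b\ge0$. For $p=s+\sigma$, write $(p_1,p_2)=r(\cos\alpha,\sin\alpha)$. By (1),
$$Z(S,p)=(\varrho\cos\alpha,\ \varrho\sin\alpha,\ z_3,\dots,z_d).$$
Here $Y=(\varrho,z_3,\dots,z_d)$ solves the problem with matrix $\mathrm{diag}(\lambda_2,\dots,\lambda_d)$ and vector $(r,p_3,\dots,p_d)$, with the same multiplier $\mu$.

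Given $(r,p_3,\dots,p_d)$, the angle has density $v_a(\alpha)\propto e^{a\cos\alpha}$ on $[-\pi,\pi]$, where $a=br$. Let $\zeta$ be an additional standard normal variable, with distribution function $\Phi$. Define $W$ by replacing $\alpha$ with the $\Phi(\zeta)$-quantile $\hat\alpha$ of $v_a$. This preserves the law.

The map $W$ is locally Lipschitz on $\{r>0\}$. The rotation path almost surely stays in this set: given $\xi$, hitting $r=0$ confines $(\sigma_1,\sigma_2)$ to a curve. It therefore suffices to show $\mathbb E\|\nabla W\|_F^2\le K$. We have
$$\|\nabla W\|_F^2\le\|J'\|_F^2+\|\nabla\hat\alpha\|^2,$$
where $J'$ is the Jacobian of the reduced problem.

*The reduced Jacobian.* By Lemma 5, the squared eigenvalues of $J'$ other than the largest sum to at most $4\sum_{j\ge3}R_j^2\le4\chi_3^{-2}$. This has bounded mean by (3), and the sum is empty if $d=2$. Let $\eta$ be the largest eigenvalue.

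If $\|Y\|<1$, then $\mu=0$, $r\le|\lambda_1|$ and $\eta\le2/|\lambda_1|$. This event has probability at most $\lambda_1^2/2$, so it contributes at most $2$ to $\mathbb E\eta^2$.

If $\|Y\|=1$, then $\|Y\|^2$ is at its maximum, so $J'Y=0$. If $\eta>0$, its unit eigenvector $y=(y_1,y_\perp)$ is orthogonal to $Y$. This forces $d\ge3$ and $\|y_\perp\|\ge\varrho$. Lemma 5 and (5) give
$$\frac2\eta\ge\max\big(\mu-\lambda_2,\ (\mu-\lambda_3)\varrho^2\big)\ge\max\big(r/\varrho,\ |p_3|\varrho^2\big)\ge r^{2/3}|p_3|^{1/3}.$$
The variables $r$ and $p_3$ are independent, and $\mathbb E r^{-4/3}\,\mathbb E|p_3|^{-2/3}\le K$. Thus $\mathbb E\eta^2\le K$.

*The angle.* By symmetry, consider $\zeta\ge0$. Let $V_a(x)=\int_x^\pi v_a$. Since $v_a$ is nonincreasing on $[0,\pi]$, we have $V_a\le\pi v_a$ there. Hence
$$\partial_\zeta\hat\alpha\le\pi\,\frac{\Phi'(\zeta)}{1-\Phi(\zeta)}\le\pi(1+\zeta).$$

Next, $\partial_aV_a(x)$ is the covariance of $\cos\alpha$ and $\mathbf 1_{\alpha>x}$ under $v_a$. Its absolute value is at most $2V_a(x)$. It is also at most $2\,\mathbb E(1-\cos\alpha)\le K/a$, because $2\alpha^2/\pi^2\le1-\cos\alpha\le\alpha^2/2$. Using each bound once,
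$$\mathbb E\big[(\partial_a\hat\alpha)^2\mid r\big]=2\int_0^\pi\frac{(\partial_aV_a)^2}{v_a}\le\frac Ka .$$
So $\mathbb E\|\nabla_\sigma\hat\alpha\|^2\le K\,\mathbb E[b/r]$, and this gradient vanishes if $b=0$. Finally, $b\le r+\|(\sigma_1,\sigma_2)\|$, so Hölder's inequality gives $\mathbb E[b/r]\le K$. ∎

## Appendix B. Proof of Theorem 1

**Part (a).** Write $Z_t(\sigma)=Z(S_{t-1},s_{t-1}+\nu\sigma)$. Let $\bar g_t=\mathbb E_\sigma\, g_t(Z_t(\sigma))$, where $\sigma$ is a fresh standard Gaussian vector. By (2), each $g_t$ is $1$-Lipschitz.

The be-the-leader inequality (Kalai and Vempala, 2005) gives $\sum_tg_t(Z_{t+1}(\sigma))\ge\max_z\sum_tg_t(z)-2\nu\|\sigma\|$. With Lemma 6, every realized sequence therefore satisfies
$$\max_z\sum_tg_t(z)-\sum_t\bar g_t\le2\nu\sqrt d+KT/\nu. \tag{6}$$

We now compare $\mathbb Ef_t$ with $\mathbb E\bar g_t$ term by term. Let $k$ be the largest lag in a term. By (2), terms with $k>\tau/2$ contribute at most $Kh^2/\tau^2$ per round. Terms with $k\ge t$ contribute at most $K\sum_t(1+t/h)^{-2}\le Kh$ in total.

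For the other terms, condition on the adversary's seed and on $(\xi_s)_{s\le t-\tau}$. This fixes the coefficients of $f_1,\dots,f_t$, and hence the maps $Z_1,\dots,Z_t$. Since $k+n\le\tau$, it leaves the joint law of $\sigma_{t-k},\dots,\sigma_t$ unchanged.

Replace $z_{t-i}=Z_{t-i}(\sigma_{t-i})$ by $\tilde z_i=Z_t(\sigma_{t-i})$. By Lemma 6, the expected change is at most $Ki/\nu$. By (2), this costs at most $Kh/\nu$ per round. The linear terms now have exactly the same mean as in $\bar g_t$.

For a quadratic term with matrix $P$, the pair $(\tilde z_i,\tilde z_j)$ is exchangeable. Therefore
$$\mathbb E\,\tilde z_i^\top P\tilde z_j=\mathbb E_\sigma\,Z_t^\top PZ_t-\tfrac12\,\mathbb E\,(\tilde z_i-\tilde z_j)^\top P(\tilde z_i-\tilde z_j). \tag{7}$$

The sine window is a unit vector whose inner product with its one-step shift is $\cos\frac\pi{n+1}$. By the triangle inequality for angles, $\sigma_{t-i}$ and $\sigma_{t-j}$ have correlation $\cos\theta$ with $\theta\le2\pi k/\tau$. Lemma 7, or the trivial bound when $2\pi k/\tau>1$, gives
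$$\mathbb E\|\tilde z_i-\tilde z_j\|^2\le K(1+k/h)^2\Lambda_m(h/\tau).$$
Summing with (2), the expected regret is at most
$$K\big(\nu\sqrt d+hT/\nu+h+T\Lambda_m(h/\tau)\big).$$
The choice of $\nu$ proves (a).

Exact maximization is not needed. By (4) and (5), an $\epsilon$-optimal point is within $\sqrt{2\epsilon/\ell_1}$ of the maximizer. This has mean at most $K\sqrt{\epsilon/\nu}$, so taking $\epsilon=\nu/T^2$ adds $O(1)$ to the regret.

**Part (b).** Use epochs of length $N$, and freeze $(S,s)$ at the start of each. Play $W(\sigma_t)$ from Lemma 8, with $(d+1)$-dimensional noise.

By Lemma 6, freezing changes $\bar g_t$ by at most $KN/\nu$. Terms that reach into an earlier epoch cost at most $Kh$ per epoch. For the remaining terms with $k\le\tau/2$, identity (7) applies directly, with Lemma 8 in place of Lemma 7. The regret is thus at most
$$K\big(\nu\sqrt d+NT/\nu+h\lceil T/N\rceil+Th^2/\tau^2\big).$$
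Take $N=\lceil(h^2T)^{1/3}\rceil$ and $\nu=d^{-1/4}\sqrt{NT}$.

The lower bounds use the following chain inequality.

**Lemma 9.** *Let $v_1,\dots,v_T\in\mathbb B$, with $v_t=0$ at other times. Put $\delta(k)=T-\sum_t\langle v_t,v_{t-k}\rangle$. For $j,k\ge0$,*
$$\sqrt{\delta(j+k)}\le\sqrt{\delta(j)}+\sqrt{\delta(k)}.$$
*If all $v_t$ lie on one line through the origin, then $\delta(j+k)\le\delta(j)+\delta(k)$.*

*Proof.* The function $\sqrt{1-\langle x,y\rangle}$ satisfies the triangle inequality on $\mathbb B$. To see this, extend three given vectors to unit vectors using three new orthogonal directions. For scalars in $[-1,1]$, the function $1-xy$ itself satisfies the triangle inequality, since by multilinearity it suffices to check signs.

For $t>j$, apply these facts to $v_t,v_{t-j},v_{t-j-k}$. For $t\le j$, the $t$-th summands of $\delta(j+k)$ and $\delta(j)$ both equal $1$. Now sum over $t$, using Minkowski's inequality in the vector case. ∎

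**Part (c).** Let $l=\lceil\tau/h\rceil\le2\tau/h$, and take
$$9f_t=\langle z_t,z_{t-h}\rangle-\epsilon\langle z_{t-lh},z_t\rangle .$$
The second term is presented as a linear term with coefficient $-\epsilon z_{t-lh}$. The adversary then has latency $\tau$ and memory $h$. Every $S_t$ is a multiple of $I$.

Before division by $9$, the better of $\pm e_1$ earns at least $T$. The learner earns $(1-\epsilon)T-\delta(h)+\epsilon\,\delta(lh)$. For $\epsilon=l^{-2}$, Lemma 9 bounds this by $(1-\epsilon)T$. When $m=1$, use only the first coordinates and take $\epsilon=1/l$.

For the term $\sqrt{hT}$, use the standard block construction $f_t=\frac14\eta_{\lceil t/h\rceil}\langle e_1,z_{t-h}\rangle$, with independent uniform signs $\eta_j$. Here $S_t=0$. The learner's mean reward is $0$, while the comparator's is at least $c\sqrt{hT}$ by Khintchine's inequality. The worse of the two constructions gives (c). ∎

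## Appendix C. Proof of Theorem 2

**Part (a).** Put $z_t=\mathrm{vec}(M_t)/D$, and let $x_t^0$ be the response to the controls alone. Then
$$x_t=x_t^0+\sum_{i=1}^{t-1}A^{i-1}CM_{t-i}\phi_{t-i}.$$
So $f_t=\|x_t\|_{Q_t}^2-\|x_t^0\|_{Q_t}^2$ has the form of Section 3.2, and the two notions of regret agree exactly.

The coefficients depend only on $u_1,\dots,u_{t-1}$ and $Q_t$, so the latency is $\tau$. Their norms are at most $\mathrm{poly}(\mathcal L)(1-\gamma)^{i+j-2}$ and $\mathrm{poly}(\mathcal L)(1-\gamma)^{i-1}$. After division by $\mathrm{poly}(\mathcal L)$, condition (2) holds with $h=1$.

If $U$ is a symmetry, the orthogonal map $M\mapsto UM$ sends $x_t^M-x_t^0$ to $V(x_t^M-x_t^0)$. It therefore preserves the quadratic form $S_t$ and its top eigenspace. Choose a column index on which this eigenspace is nonzero. The values of that column form a nonzero subspace of $\mathbb R^{d_w}$ invariant under all symmetries. Hence the eigenspace has dimension at least $m$, and Theorem 1(a,b) applies.

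From now on, constants may depend on the plant, $D$ and $C_u$. We regard $G$ and $F$ as convolution operators on $\ell_2(\mathbb Z)$. We extend $w$ by zero outside $[1,T]$ and write $(\Delta w)_t=w_t-w_{t-1}$.

**Lemma 10 (Echo controller).** *Suppose Assumption 2 holds and the controller has authority. Let $L^\top$ be the pseudoinverse of $\Psi^\top\Pi$. Set $u_t=-\epsilon Lw_{t-\tau}$, with $0<\epsilon\le c/\tau^*$. Whenever all $\|w_t\|\le b$,*
$$\sum_{t\le T}\|x_t\|_Q^2\le b^2(\lambda-\epsilon)T .$$

*Proof.* Scale to $b=1$. Put $\mathcal N=\lambda I-G^*G$ and
$$\mathcal E=\lambda T-\|Gw\|^2=\lambda(T-\|w\|^2)+\langle w,\mathcal Nw\rangle .$$
Assumption 2 bounds each of $T-\|w\|^2$, $\|\Delta w\|^2$ and $\|\mathcal Nw\|^2$ by $K\mathcal E$.

The symbols of $G^*G$ and $F^*G$ differ from their values at $\omega=0$ by $O(|1-e^{i\omega}|)$. Hence
$$\|(\lambda I-P)w\|\le\|\mathcal Nw\|+K\|\Delta w\|\le K\sqrt{\mathcal E}.$$
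For $v=\Pi w$, it follows that $\|w-v\|\le K\sqrt{\mathcal E}$. With $\delta$ defined from $v$, we obtain
$$\|F^*Gw-\Psi^\top v\|\le K\sqrt{\mathcal E},\qquad \delta(1)=T-\|v\|^2+\tfrac12\|\Delta v\|^2\le K\mathcal E. \tag{8}$$
Lemma 9 now gives $\delta(\tau)\le K\tau^*\mathcal E$.

Authority implies $L^\top\Psi^\top\Pi=\Pi$, so $\langle\Psi^\top v,u\rangle=-\epsilon(T-\delta(\tau))$. The total cost is therefore at most
$$\|Gw+Fu\|^2\le\lambda T-\mathcal E-2\epsilon T+K\epsilon\tau^*\mathcal E+K\epsilon\sqrt{\mathcal ET}+K\epsilon^2T .$$
For small $c$, the last three terms sum to at most $\mathcal E+\epsilon T$. ∎

This controller can be implemented from delayed states. Indeed, $L=L\Pi$, and $\Pi w_s=\Pi Pw_s/\lambda$ is a linear function of $Cw_s=x_{s+1}-Ax_s-Bu_s$.

For any controls and any unit $e\in E$, the cross terms cancel when we average the costs of the steady disturbances $\pm e$. Hence
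$$\text{the better of }\pm e\text{ earns at least }\lambda T-K. \tag{9}$$

**Part (b).** Choose $\bar u\in\ker B$ with $\|\bar u\|=C_u/2$, and set $u_t=\bar u-\epsilon Lw_{t-\tau}$. The range of $L$ lies in that of $B^\top$, so it is orthogonal to $\bar u$. Put
$$\epsilon=\frac c{H\tau^*},\qquad b_0^2=D^2H\|\bar u\|^2,\qquad \eta=D^2H\|L\|^2\epsilon^2,\qquad b^2=\frac{b_0^2}{1-\eta}.$$
For small $c$, we have $\eta\le\frac12$ and $\lambda\eta\le\epsilon/2$.

By induction, every generator satisfies $\|w_t\|^2\le D^2\|\phi_t\|^2\le b_0^2+\eta b^2=b^2$. It follows that $\|u_t\|^2\le2\|\bar u\|^2$, so the controls are admissible.

Let $\bar\phi=(\bar u,\dots,\bar u)$. The comparators $M=\pm De\bar\phi^\top/\|\bar\phi\|$ play exactly $\pm b_0e$ for $t>H$. As in (9), one of them earns at least $b_0^2(\lambda T-KH)$. Lemma 10 then gives
$$\mathrm{Regret}_T\ge b^2(\epsilon-\lambda\eta)T-KHb_0^2\ge cT/\tau^*-KH^2. \qquad∎$$

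## Appendix D. Proofs of Theorems 3 and 4

### D.1 Upper bounds

Extend $u$ by zero outside $[1,T]$. The total cost is then $\|Gw+Fu\|^2-O(1)$. Write
$$\|Gw\|^2=\sum_{k,t}w_t^\top P_kw_{t+k},\qquad \langle Gw,Fu\rangle=\sum_{k,t}w_t^\top\Psi_ku_{t+k}.$$
The coefficients decay exponentially in $|k|$, with $\sum_kP_k=P$ and $\sum_k\Psi_k=\Psi$.

We use the standard concave reformulation $\psi(y)=\lambda-y^\top(\lambda I-P)y$ (see Ho-Nguyen and Kılınç-Karzan, 2017). It dominates $y^\top Py$ on $\mathbb B$, with equality on the sphere. It is also invariant under translations by $E$.

Divide time into epochs of length $N=\lceil T^{1/3}\rceil$. Run projected gradient ascent on $\mathbb B$ for the epoch sums of $\psi(y)+2y^\top\Psi u_t$. On $J$ concave, $O(N)$-Lipschitz functions, this method has regret $O(N\sqrt J)$ for every sequence (Zinkevich, 2003). Let $y_t$ be its current iterate. Every steady comparator then earns at most
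$$\|Fu\|^2+\sum_t\big(\psi(y_t)+2y_t^\top\Psi u_t\big)+O(T^{2/3}). \tag{10}$$

**Without authority.** Take a nonzero $e\in E$ with $\Psi^\top e=0$. Throughout each epoch, play a fixed unit vector on the line $y_t+\mathbb Re$. This earns the main terms of (10), up to $O(1)$ per epoch, so $\rho(\tau)\le0$. Against $u=0$, no generator earns more than $\lambda T$. With (9), this shows $\rho(\tau)=0$.

**With authority.** The price is bounded, so we may assume $\tau$ is large. Put $n=\tau-\lceil\sqrt\tau\rceil$.

In an epoch with iterate $y$, write $y=y^\perp+\varrho ae_1$. Here $y^\perp=y-\Pi y$, $\varrho=\sqrt{1-\|y^\perp\|^2}$, $a\in[0,1]$, and $e_1\in E$ is a unit vector. We play $w_t=y^\perp+\varrho\zeta_t$, using fresh randomness in each epoch. The process $\zeta_t$ consists of unit vectors in $E$ and, given $y$, will have these properties:

1. $\mathbb E\zeta_t=ae_1$.
2. $\zeta_t$ is independent of $(\zeta_s)_{s\le t-n}$.
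3. The matrices $\mathbb E\zeta_t\zeta_s^\top$ are symmetric.

For $k\le\tau-n$, the control $u_{t+k}$ is determined by the seed and the disturbances up to time $t-n$. Properties 1 and 2 give $\mathbb E(w_t-y_t)^\top\Psi_ku_{t+k}=0$. Consequently,
$$\mathbb E\langle Gw,Fu\rangle=\mathbb E\sum_ty_t^\top\Psi u_t+O\big(Te^{-c\sqrt\tau}+T/N\big).$$

Each $w_t$ is a unit vector with $w_t^\top Pw_t=\psi(y_t)$. Within an epoch, property 3 gives
$$2\,\mathbb E\,w_t^\top P_kw_{t+k}=\mathbb E\big[w_t^\top P_kw_t+w_{t+k}^\top P_kw_{t+k}-(w_{t+k}-w_t)^\top P_k(w_{t+k}-w_t)\big].$$
Sum over $t$ and $k$, paying $O(1)$ per epoch boundary, and compare with (10). Suppose the epoch average of $\mathbb E\|\zeta_{t+k}-\zeta_t\|^2$ is at most $D_k+O(|k|/N)$, uniformly in $a$. Then
$$\rho(\tau)\le\tfrac12\sum_k\|P_k\|D_k+Ke^{-c\sqrt\tau}. \tag{11}$$

*Case $\dim E=1$.* Let $\zeta_t=\eta_{\lfloor t/n\rfloor}e_1$, where the $\eta_j$ are independent signs of mean $a$. Properties 1–3 hold. The mean squared increment is $0$ within a block and at most $2$ across blocks, so we can take $D_k=2|k|/n$.

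*Case $\dim E\ge2$.* Choose a unit $e_2\in E$ orthogonal to $e_1$. Take the $\eta_j$ as above, and further independent uniform signs $\eta'_j$. For real $t$, define
$$s=|\sin(\pi t/n)|,\qquad X=a+s\,(\eta_{\lfloor t/n\rfloor}-a),\qquad \zeta_t=Xe_1+\eta'_{\lfloor t/n+1/2\rfloor}\sqrt{1-X^2}\,e_2 .$$
Properties 1 and 2 are immediate. Flipping all the $\eta'_j$ shows that $\mathbb E\zeta_t\zeta_{t'}^\top$ is diagonal in the basis $e_1,e_2$, which gives property 3.

The path is continuous. The sign $\eta$ changes only when $s=0$, and $\eta'$ changes only when $X^2=1$. It is constant if $a=1$. For $a<1$ and $0<s<1$, averaging over $\eta$ gives
$$\begin{aligned}\mathbb E\|\dot\zeta\|^2=\dot s^2\,\mathbb E\frac{(\eta-a)^2}{1-X^2}
&=\frac{\dot s^2(1-a^2)}{2(1-s)}\sum_\pm\frac1{1+s\pm a(1-s)}\\
&=\frac{\dot s^2}{1-s^2}\cdot\frac{(1-a^2)(1+s)^2}{(1+s)^2-a^2(1-s)^2}\ \le\ \frac{\pi^2}{n^2}.\end{aligned}$$
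By Cauchy–Schwarz, we can take $D_k=\pi^2k^2/n^2$.

Substituting into (11) proves the upper bounds in Theorem 3. Under the hypotheses of Theorem 4, $\|P_k\|=r_k$. Since $n\sim\tau$, the upper bounds there follow with the stated constants.

### D.2 Lower bounds

Lemma 10 and (9) give $\rho(\tau)\ge c/\tau^*$ when the controller has authority. This completes the proof of Theorem 3. In Theorem 4 we have $F=G$, and it remains to match the constants.

**One channel.** Use $u_t=-\epsilon w_{t-\tau}$. Define $\delta$ from $w$, so that
$$\mathcal E=\lambda T-\|Gw\|^2=\sum_kr_k\,\delta(|k|).$$
Lemma 9 and the inequality $\delta(0)\le\delta(1)$ give $\delta(l)\le(l/k)\delta(k)+k\delta(1)$ for all $l\ge0$ and $k\ge1$. Multiply by $2kr_k$ and sum over $k\ge1$. With (8), this yields
$$m_1\delta(l)\le l\mathcal E+m_2\delta(1)\le(l+K)\mathcal E .$$
The total cost is therefore at most
$$(1+\epsilon^2)\|Gw\|^2-2\epsilon\sum_kr_k\big(T-\delta(|\tau-k|)\big)\le(1-\epsilon)^2\lambda T-\mathcal E+2\epsilon\,\frac{\lambda\tau+K}{m_1}\,\mathcal E .$$
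Choose $2\epsilon=m_1/(\lambda\tau+K)$, which is admissible for large $\tau$. By (9),
$$\rho(\tau)\ge(2\epsilon-\epsilon^2)\lambda=(1-o(1))\,m_1/\tau .$$

**Two or more channels.** Fix a generator, and let $\mathcal F_s$ be generated by $w_1,\dots,w_s$. Define the controller recursively by $u_t=-\mathbb E[w_t\mid\mathcal F_{t-\tau}]$. This is well defined because $w_t$ depends only on earlier controls and the generator's own randomness. It has latency $\tau$ and $\|u_t\|\le1$.

The net input is $w+u=\sum_sf^s$, where
$$f^s_t=\big(\mathbb E[w_t\mid\mathcal F_s]-\mathbb E[w_t\mid\mathcal F_{s-1}]\big)\,\mathbf 1_{s\le t<s+\tau}.$$
Distinct sequences $f^s$ are uncorrelated martingale differences. Hence
$$\mathbb E\|G(w+u)\|^2=\sum_s\mathbb E\|Gf^s\|^2,\qquad \sum_s\mathbb E\|f^s\|^2=\mathbb E\|w+u\|^2\le T .$$

Each $f^s$ is supported on $\tau$ consecutive times. Split these times into residue classes modulo $|k|$. The adjacency matrix of a path on $l$ vertices has norm $2\cos\frac\pi{l+1}$, so
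$$\sum_t\langle f^s_t,f^s_{t+k}\rangle\le\cos\Big(\frac\pi{\lceil\tau/|k|\rceil+1}\Big)\|f^s\|^2\qquad(k\ne0).$$
Since all $r_k\ge0$ and $\sum_kr_k=\lambda$, combining this with (9) gives
$$\rho(\tau)\ge\sum_{k\ne0}r_k\Big(1-\cos\frac\pi{\lceil\tau/|k|\rceil+1}\Big).$$
Fatou's lemma yields $\liminf_{\tau\to\infty}\tau^2\rho(\tau)\ge\pi^2m_2/2$. ∎
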